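# Optimal Size of Dynamic Programs for Page Placement With a Growing Number of Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angel, Bampis, Pollatos and Zissimopoulos solve the page placement problem on $M$ clients by a dynamic program that remembers which clients have served which. We show that this table of $2^{M(M-1)}$ histories is essentially optimal, and we determine how much can be saved when each client may serve $\beta$ times more clients than its bound allows. Let $b(\beta)=1+(\beta-1)^{\beta-1}/\beta^\beta$, with $b(1)=2$. For fixed $\beta\ge1$ and polynomially many unit-length objects, a solution costing at most the optimum can be found with $b(\beta)^{M^2+o(M^2)}$ operations. Conversely, every $(\min,+)$ recurrence with this guarantee needs size $b(\beta)^{M^2-o(M^2)}$, and so does every linear program whose constraints are independent of the installation costs. The lower bound uses no complexity assumption. It holds with unlimited caches, uniform demands and distances 1 and 2.

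## 1 Introduction

A machine that shares its cache with a network has two limited resources: its storage, and the number of other machines it can serve. The *data placement* problem [3] limits the first. The *page placement* problem [18] limits both.

Angel et al. [2] solve both problems for a constant number $M$ of clients and $N$ unit-length objects. For other lengths they exceed each cache by at most $\varepsilon l_{\max}$. In their model of page placement, a client that obtains several objects from the same cache is counted only once. Their recurrence therefore carries a *history pattern*, which has one bit for each ordered pair of clients. This multiplies the size of the recurrence by $2^{\Theta(M^2)}$, whereas the recurrence for data placement has size $N^{O(M)}$.

It is natural to ask whether a better recurrence could forget most of the history. One may also ask whether a blow-up in the number of clients served would remove the need for it.

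**Our contributions.** We answer both questions, including the constant in the exponent. A *load blow-up* of $\beta$ lets each client serve $\beta$ times its bound, while the cost must not exceed the optimum under the original bounds. Fix $\beta\ge1$ and $\delta>0$.

- For unit lengths, a recurrence of size $b(\beta)^{M^2}(MN)^{O(M)}$ achieves load blow-up $\beta$ (Theorem 2).
- On some metric networks with $N=M^{O(1)}$, every $(\min,+)$ recurrence that does so has size at least $b(\beta)^{(1-\delta)M^2}$. The same holds for every linear program in which the installation costs enter only through the objective (Theorem 3).

The lower bound is the main result. Its networks have unlimited caches, so no cache blow-up avoids it. It concerns the two models just named, which are defined in Section 2, and it is not a time bound for arbitrary algorithms.

| load blow-up | known upper bound [2] | upper bound here | lower bound here |
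|---|---|---|---|
| none | $2^{M^2}$ | $2^{M^2}$ | $2^{M^2}$ |
| $\beta=2$ | $2^{M^2}$ | $1.25^{M^2}$ | $1.25^{M^2}$ |
| any fixed $\beta$ | $2^{M^2}$ | $b(\beta)^{M^2}$ | $b(\beta)^{M^2}$ |

*Table 1. Size of recurrences and linear programs for polynomially many unit-length objects, up to factors $2^{o(M^2)}$.*

The number of history patterns is stated in [2] as $2^{M(M-1)/2}$. Since the pairs are ordered, it is $2^{M(M-1)}$. The difference is harmless for constant $M$. Theorem 3 shows that no reorganization of the recurrence attains the smaller count.

**Related work.** Approximation algorithms for metric placement appear in [3,12,18]. Ganian, Mc Inerney and Tsigkari [8] study the parameterized complexity of caching without load bounds. Pintér and Stangl [21] show that its unit-length case is fixed-parameter tractable in the number of caches. We know of no earlier lower bound on the cost of the history.

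The number $b(\beta)$ is the base of the approximate exhaustive search of Esmer, Kulik, Marx, Neuen and Sharma [7], and our upper bound applies their idea to each cache. They prove this base optimal when solutions can only be tested through a membership oracle. That argument does not apply to a linear program, which receives the whole cost vector. Bounds derived from the exponential time hypothesis would also be of doubtful value, as refutations of it have recently been claimed (see [16]).

Our lower bound uses nonnegative rank [5,23]. Kothari, Meka and Raghavendra [15] lift Sherali–Adams lower bounds to nonnegative rank with a constant-factor loss in the exponent. Recent work gives exponential bounds for linear and semidefinite formulations [14,24], and lifting at exponentially small shifts [20]. To our knowledge, none of these determines the base of the exponential as a function of the approximation factor. That requires every step to lose only a $\delta$ fraction of the exponent.

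Several ingredients adapt known ideas. Lemma 2 combines superposition coding [6] with the use of an expander to spread errors [1]. Lemma 3 combines the local distributions of [11,22] with list satisfiability in the sense of [4]. Lemma 4 follows the method of [9,15], using the index gadget as in [10].

Section 2 defines the problem and the models. Section 3 proves a rank bound for hitting sets. Section 4 gives the upper bound and embeds the hitting sets in a network.

## 2 Problem definition

There are $M$ clients and $N$ objects. Object $o$ has length $l_o$. Client $i$ has cache capacity $C_i$, load bound $k_i$, and demand $w_{io}$ for object $o$. The distance from $j$ to $i$ is $d_{ij}$. We call all this data the *network*. An instance is a network together with installation costs $f=(f_i^o)\ge0$.

A solution places each object on a nonempty set of clients, paying $f_i^o$ for a copy at $i$. Every other client $j$ that requests $o$ obtains it from some holder $i$ and pays $w_{jo}l_od_{ij}$. We then say that $i$ *serves* $j$. The solution is feasible if it respects the capacities and each $i$ serves at most $k_i$ distinct clients.

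We consider only networks that have a feasible solution. Let $OPT(f)$ be the optimum cost, and let $OPT_\beta(f)$ be the optimum with load bounds $\beta k_i$. Logarithms are binary.

A *$\beta$-formulation* of a network is a linear program
$$\mathrm{val}(f)=\min\Big\{a\cdot v+\sum_{i,o}f_i^ov_{io}\ :\ v\in Q\Big\}$$
such that
$$OPT_\beta(f)\le \mathrm{val}(f)\le OPT(f)\qquad\text{for all }f\ge0. \tag{1}$$
The vector $v$ may have any number of coordinates besides the $v_{io}$. The polyhedron $Q$ and the vector $a$ may depend arbitrarily on the network, but not on $f$. The *size* is the number of inequalities describing $Q$.

A *recurrence* is a circuit of binary $\min$ and $+$ gates whose inputs are affine functions of $f$. The circuit may also depend arbitrarily on the network, and its size is the number of gates. The dynamic programs of [2] have this form. The following connection is standard (compare [17]).

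**Proposition 1.** *A recurrence of size $s\ge1$ whose value satisfies (1) yields a $\beta$-formulation of size $O(s)$.*

*Proof.* Introduce a variable for each input and each gate. Bound an input variable above by its affine function, a $\min$ variable by each of its children, and a $+$ variable by the sum of its children. The maximum of the output variable is then the value of the circuit. The dual program has $O(s)$ nonnegative variables, its other constraints are equations, and $f$ appears only in its objective. Further equations define the $v_{io}$. ∎

Write $\mathrm{rk}_+A$ for the least number of nonnegative rank-one matrices that sum to $A$.

**Lemma 1.** *Suppose a network has a $\beta$-formulation of size $s$, and let $\theta(f)\le OPT_\beta(f)$. Then any finite matrix with entries $\mathrm{cost}_f(\pi)-\theta(f)$, indexed by feasible solutions $\pi$ and cost vectors $f$, has nonnegative rank at most $s+MN+2$.*

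*Proof.* Write $\mathrm{cost}_f(\pi)=a_\pi+\sum f_i^ov^\pi_{io}$, where $v^\pi$ indicates the copies. We claim that some $v\in Q$ has $a\cdot v\le a_\pi$ and $v_{io}\le v_{io}^\pi$ for all $i,o$.

Otherwise, separation gives $f_0\ge0$, $f\ge0$ and $\epsilon>0$ such that
$$f_0\,a\cdot v+\sum f_i^ov_{io}\ \ge\ f_0a_\pi+\sum f_i^ov^\pi_{io}+\epsilon\qquad\text{on }Q.$$
If $f_0>0$, then $f/f_0$ violates the upper bound in (1). If $f_0=0$, then a large multiple of $f$ violates it. This proves the claim.

Fix such a $v$ for each $\pi$. The entry of the matrix equals
$$\Big[a\cdot v+\sum f_i^ov_{io}-\mathrm{val}(f)\Big]+\sum f_i^o(v^\pi_{io}-v_{io})+(a_\pi-a\cdot v)+(\mathrm{val}(f)-\theta(f)).$$
By duality, the bracket is a nonnegative combination of the $s$ slacks of $v$, with coefficients depending only on $f$. The other $MN+2$ terms are nonnegative and have rank at most one. ∎

## 3 Hitting sets of logarithmic size

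In this section $\beta>1$ is fixed. Put
$$\gamma=\frac{(\beta-1)^{\beta-1}}{\beta^\beta},\qquad \kappa=\frac{\gamma}{1+\gamma},\qquad \sigma=1-\beta\kappa,\qquad R=\log b(\beta).$$
Then $\kappa\le\frac12$ and $0<\sigma<1-\kappa$. Direct integration gives
$$\int_{1-\kappa}^1\log\frac{v}{v-\sigma}\,dv=-\kappa\log\kappa-(1-\kappa)\log(1-\kappa)+\kappa\log\gamma=R. \tag{2}$$

The universe consists of $n$ disjoint *cells* of $c$ elements each, so it has $u=nc$ elements. These elements will later be the bits of a history pattern.

The proof has three steps. We encode nearly $Ru$ bits as a set of density about $\kappa$, so that any set of density about $\beta\kappa$ leaves few candidates for most symbols. We then give equations that cannot be satisfied from such candidates, yet look satisfiable on any set of up to almost all the symbols. Finally we turn this into a rank bound.

### 3.1 A layered code

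Let $0<\xi<\min\{\sigma/2,1/4\}$, and let $\tau,h$ be positive integers. Put $r=\tau h$, define $p$ by $(1-p)^r=1-\kappa$, and put $\zeta=\xi p/(2\beta)$. Note that $pr\le\ln2<1$. Let
$$v_t=(1-p)^{th}=(1-\kappa)^{t/\tau},\qquad g_t=-\log\Big(1-\frac{\sigma-2\xi}{v_{t-1}+2\xi}\Big).$$
For $1\le t\le\tau$ we have $0<g_1\le g_t\le g$, where $g=\log\frac{1-\kappa}{(\beta-1)\kappa}$ depends only on $\beta$.

Suppose that $r$ divides $n$. Take $r$ independent random partitions of the cells into groups of $r$ cells. The union of a group is a *block*. This gives $n$ blocks $B_1,\dots,B_n$, and each cell lies in $r$ of them. Divide the partitions into *phases* $1,\dots,\tau$ of $h$ partitions each.

A block $i$ of phase $t$ receives an alphabet $\Sigma_i$ with
$$\log|\Sigma_i|=\lfloor (v_{t-1}-2\xi)\,g_t\,prc\rfloor .$$
For each $a\in\Sigma_i$, choose $X_{i,a}\subseteq B_i$ by including every element independently with probability $p$.

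An *assignment* $x$ on a set of blocks gives each of them a symbol $x_i\in\Sigma_i$. Let $G(x)$ be the union of the sets $X_{i,x_i}$. We say that $x$ *fits* $S$ if $G(x)\subseteq S$.

We call $x$ *regular* if the following holds at every cell whose $r$ blocks are all assigned. For every subset $J$ of these $r$ blocks, the fraction of the cell outside $\bigcup_{j\in J}X_{j,x_j}$ is within $\zeta$ of $(1-p)^{|J|}$.

Two blocks are adjacent if they share a cell. Let $\Gamma_t(i)$ be the set of blocks within distance $t$ of $i$.

**Lemma 2.** *For all $\delta,\eta>0$ there are $\xi,\tau,h$ and $L$ such that, for all large $n$ divisible by $r$ and all $c\ge\zeta^{-2}\log n$, some outcome of the construction has the following properties.*

*(a) $\sum_i\log|\Sigma_i|\ge(1-\delta)Ru$, and $\log|\Sigma_i|\le gc$ for all $i$.*

*(b) At least half of the assignments on all blocks are regular. For these, $G(x)$ has at most $(\kappa+\zeta)c$ elements in each cell.*

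*(c) For every set $S$ with $|S|\le\beta(\kappa+2\zeta)u$, there are at least $(1-\eta)n$ blocks $i$ such that $B_i\not\subseteq S$ and the regular assignments on $\Gamma_\tau(i)$ that fit $S$ give at most $L$ values to $x_i$.*

*Proof.* (a) We have $hp\,v_{t-1}\ge v_{t-1}-v_t$ and $v_{t-1}\ge\frac12$. Each phase has $hn/r$ blocks, so
$$\sum_i\log|\Sigma_i|\ \ge\ (1-4\xi)\,u\sum_{t=1}^\tau(v_{t-1}-v_t)g_t-n .$$
The sum over $t$ does not depend on $h$. By (2), it tends to $R$ as $\xi\to0$ and $\tau\to\infty$. Fix $\xi$ and $\tau$ accordingly. The second claim follows from $pr<1$.

(b) By Hoeffding's inequality, a fixed $x$ is irregular with probability at most $n2^{r+1}e^{-2\zeta^2c}=o(1)$. Markov's inequality gives the first claim with probability $1-o(1)$. The second is regularity with $|J|=r$.

(c) We establish two properties of the random choices and then decode phase by phase.

*Few blocks are heavy.* The set $S$ has density at most $\beta\kappa+\xi$. Call a block *heavy* if $S$ has density above $\beta\kappa+2\xi$ in it. Put $\eta'=\eta e^{-1/\xi}$.

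Round the density of $S$ in each cell down to a multiple of $\xi/2$. On a heavy block, the average of the rounded function exceeds its global average by at least $\xi/2$. Fix a rounded function and at least $\eta'n$ block indices. The probability that all these blocks have such an excess is at most $\exp(-\xi^2\eta'nr/2)$. This is Hoeffding's bound, whose moment generating function estimate also holds for sampling without replacement [13].

There are at most $(2/\xi+1)^n2^n$ choices of function and indices. Fix $h$ so large that the union bound is $o(1)$. Then every such $S$ has at most $\eta'n$ heavy blocks.

*Each block has short lists.* Let block $i$ have phase $t$, and let $Y\subseteq S'\subseteq B_i$ satisfy
$$|B_i\setminus S'|\ge(\sigma-2\xi)rc,\qquad |B_i\setminus Y|\le(v_{t-1}+2\xi)rc. \tag{3}$$
Call $a\in\Sigma_i$ a *candidate* if $X_{i,a}\subseteq S'$ and
$$|X_{i,a}\setminus Y|\ge(v_{t-1}-\xi)prc. \tag{4}$$
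Conditioned on its size $j$, the set $X_{i,a}\setminus Y$ is a uniform $j$-subset of $B_i\setminus Y$. By (3), it lies in $S'$ with probability at most $2^{-g_tj}$. So the expected number of candidates is at most $2^{-\xi g_1prc}$.

Put $\lambda=\lceil4/(\xi g_1p)\rceil$. By independence, there are $\lambda$ or more candidates with probability at most $2^{-4rc}$. There are at most $n4^{rc}$ triples $(i,Y,S')$. Hence, with probability $1-o(1)$, each has fewer than $\lambda$ candidates.

*Decoding.* Fix an outcome with all the above properties, and fix $S$. We define *bad* blocks in order of phase. For a block $i$ and a cell $\pi$ of it, let $m_\pi$ be the number of bad blocks of earlier phases that contain $\pi$. Block $i$ is bad if it is heavy or if $\sum_\pi m_\pi>\xi r^2$. Otherwise it is *good*.

A bad block contributes $rh$ in total to these sums over any one later phase. So if the phases before $t$ contain $z$ bad blocks, at most $z/(\xi\tau)$ blocks of phase $t$ are bad for the second reason. The total number of bad blocks is therefore at most $(1+1/(\xi\tau))^\tau\eta'n\le\eta n$.

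A good block is not heavy, so it is not contained in $S$. Put $L_0=1$ and $L_t=\lambda L_{t-1}^{r^2}$. We show by induction that, for a good block $i$ of phase $t$, the regular assignments on $\Gamma_t(i)$ that fit $S$ give at most $L_t$ values to $x_i$.

Let $J$ be the set of good blocks of earlier phases adjacent to $i$. By induction, $(x_j)_{j\in J}$ takes at most $L_{t-1}^{r^2}$ values. Fix one of them, and put
$$Y=B_i\cap\bigcup_{j\in J}X_{j,x_j},\qquad S'=S\cap B_i.$$
A cell $\pi$ of $B_i$ lies in $(t-1)h-m_\pi$ blocks of $J$. By regularity, the fraction of $\pi$ outside $Y$ is at most $v_{t-1}+pm_\pi+\zeta$. Averaging over the $r$ cells gives the second inequality in (3). The first holds because $i$ is not heavy.

Now apply regularity to the blocks of $J$ containing $\pi$, with and without $i$. It shows that $X_{i,x_i}\setminus Y$ occupies at least a fraction $pv_{t-1}-2\zeta$ of $\pi$. This gives (4), so $x_i$ is one of fewer than $\lambda$ candidates. The induction is complete, and we take $L=L_\tau$. ∎

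### 3.2 Equations that are locally consistent

A family of distributions $\mu_U$ on $\Lambda^U$ is *consistent* if $\mu_{U'}$ is the marginal of $\mu_U$ whenever $U'\subseteq U$.

**Lemma 3.** *For $0<\eta\le\frac18$ and $L\ge1$ there are integers $q,s,\Delta$ such that the following holds for all large $n$. There are an alphabet $\Lambda$, which is a vector space over $\mathbb F_2$ with $|\Lambda|\le(2\Delta n)^s$, and $\Delta n$ equations on variables $z_1,\dots,z_n\in\Lambda$. Each equation has a nonempty scope of at most $q$ variables. Moreover:*

*(a) If at least $(1-\eta)n$ variables are given lists of at most $L$ values each, then some equation on these variables has no solution from the lists.*

*(b) There are consistent distributions $\mu_U$, for $|U|\le(1-3\eta)n$, such that $\mu_U$ is supported on solutions of all equations with scope in $U$.*

*Proof.* Put $s=\lceil q/\eta\rceil$ and $\Delta=\lceil16sL(1-\eta)^{-q}\rceil$. Choose $\Delta n$ scopes independently, each as the set of values of $q$ uniform samples from $[n]$. For a large constant $q$, the following hold together with positive probability.

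1. *Every set of at least $(1-\eta)n$ variables contains at least $8sLn$ scopes.* By Chernoff's bound, this fails with probability at most $2^ne^{-2sLn}$.
2. *Any $t=\lceil n/2\rceil$ scopes cover more than $(1-2\eta)n$ variables.* This fails with probability at most $2^n\binom{\Delta n}{t}(1-2\eta)^{qt}\le(8e\Delta(1-2\eta)^q)^t$.
3. *For $1\le t\le n$, any $t$ scopes cover more than $t/4$ variables.* For a given $t$, this fails with probability at most $(en/t)^t(e\Delta n/t)^t(t/4n)^{qt}\le(e^2\Delta4^{-q})^t$.

Here we used that $\Delta(1-2\eta)^q$ and $\Delta4^{-q}$ tend to $0$ as $q$ grows. Fix such scopes.

Let $\mathbb F$ be a field of characteristic two with $\Delta n\le|\mathbb F|<2\Delta n$. Let $\Lambda$ be the space of polynomials over $\mathbb F$ of degree less than $s$. Assign distinct points $\alpha_e\in\mathbb F$ to the scopes $e$, and choose independent uniform $a_e\in\mathbb F$. The equations are
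$$\sum_{i\in e}z_i(\alpha_e)=a_e .$$

(a) Fix the variables and their lists, which we may assume nonempty. An equation on these variables is solvable from the lists with probability at most $L^q/|\mathbb F|\le|\mathbb F|^{-1/2}$. By property 1, all of them are solvable with probability at most $|\mathbb F|^{-4sLn}$. There are at most $2^n|\mathbb F|^{sLn}$ choices of variables and lists, so some right-hand sides satisfy (a).

(b) For $\lambda\in\mathbb F^{\Delta n}$, let $\ell_\lambda(z)=a_\lambda$ be the corresponding linear combination of the equations. Let $t$ be the number of nonzero entries of $\lambda$.

Evaluations at $s$ distinct points are linearly independent on $\Lambda$. So $\ell_\lambda$ depends on every variable that lies in between $1$ and $s$ of the $t$ scopes. At most $qt/s\le\eta t$ variables lie in more than $s$ of them. By properties 3 and 2:

- $\ell_\lambda\ne0$ when $1\le t\le n$;
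- $\ell_\lambda$ depends on more than $(1-3\eta)n$ variables when $n/2\le t\le n$.

For $|U|\le(1-3\eta)n$, let $E_U$ consist of the vectors $\lambda$ with $t<n/2$ for which $\ell_\lambda$ depends only on $U$. By the second fact, $E_U$ is a subspace. By the first, $\lambda\mapsto\ell_\lambda$ is injective on it. Hence the equations $\ell_\lambda=a_\lambda$, for $\lambda\in E_U$, define a nonempty affine subspace of $\Lambda^U$. Let $\mu_U$ be uniform on it.

The projection of this subspace to $U'\subseteq U$ is defined by those of its equations that depend only on $U'$, that is, by $E_{U'}$. This proves consistency. Every original equation with scope in $U$ is represented in $E_U$. ∎

### 3.3 From local distributions to rank

Let $\Lambda$ be a finite vector space over $\mathbb F_2$ and let $0<\eta\le\frac18$. Let $\mu_U$, for $|U|\le(1-3\eta)n$, be consistent distributions.

Define a linear functional $\tilde{\mathbb E}$ on real functions on $\Lambda^n$ as follows. If a character $\chi$ depends exactly on the coordinates $U$, put $\tilde{\mathbb E}\chi=\mathbb E_{\mu_U}\chi$ when $|U|\le(1-3\eta)n$, and $\tilde{\mathbb E}\chi=0$ otherwise. By consistency, $\tilde{\mathbb E}$ agrees with $\mathbb E_{\mu_U}$ on all functions of $z_U$, whenever $\mu_U$ is defined. Expanding any function $\phi$ in characters gives
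$$|\tilde{\mathbb E}\phi|\le|\Lambda|^n\,\mathbb E|\phi|, \tag{5}$$
where $\mathbb E$ denotes the uniform average.

Let $\Sigma_I=\prod_{i\in I}\Sigma_i$ and $\mathcal X=\Sigma_{[n]}$. Let $\mathcal Y$ be the set of tuples $y$ of tables $y_i:\Sigma_i\to\Lambda$, and write $y(x)=(y_i(x_i))_i$.

We use the hypercontractive inequality [19, Theorem 9.21]: a polynomial $\Psi$ of degree $j$ in independent uniform signs satisfies $\|\Psi\|_D\le(D-1)^{j/2}\|\Psi\|_2$ for $D\ge2$.

**Lemma 4.** *Let $A:\mathcal X\times\mathcal Y\to[0,H]$ with $1\le H\le2^n/24$, and let $F(z)=\mathbb E[A(x,y)\mid y(x)=z]$. If $\tilde{\mathbb E}F\le-\frac12$, then*
$$\mathrm{rk}_+A\ \ge\ \frac{\min\{|\Sigma_I|:|I|\ge(1-4\eta)n\}}{16H\,(|\Lambda|K)^n},$$
*where $D=\lceil\log(16H|\mathcal X||\Lambda|^{2n})\rceil$ and $K=Dn^2|\Lambda|^2(2|\Lambda|)^{2/\eta}$.*

*Proof.* Suppose that $\rho=\mathrm{rk}_+A$ is below this bound. Note that $1\le\rho\le|\mathcal X|$. Write $A$ as a sum of $\rho$ nonnegative products $\phi(x)\psi(y)$ with $\max\phi=1$, so that $\psi\le H$. Put $\epsilon=1/(16\rho H|\Lambda|^n)$.

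*Splitting the products.* While the remaining part of $\phi$ has mean at least $\epsilon$, consider the distribution proportional to it. Choose a maximal set $I$ for which some event $x_I=a$ has probability at least $K^{-|I|}$. The empty set always qualifies. Split off the part of $\phi$ on this event, and let $\nu$ be the distribution proportional to this piece. By maximality,
$$\nu(x_J=a')\le K^{-|J|}\qquad\text{for all $J$ disjoint from $I$ and all $a'$}. \tag{6}$$
The chosen event had probability at most $1/(\epsilon|\Sigma_I|)$, so $|\Sigma_I|\le K^n/\epsilon$. Our assumption on $\rho$ now gives $|I|<(1-4\eta)n$.

For each piece, split $\psi$ according to the values $(y_i(a_i))_{i\in I}$. Discard the parts of mean less than $\epsilon H|\Lambda|^{-n}$, and discard the final remainder of $\phi$. Everything discarded has total mean at most $2\rho\epsilon H=|\Lambda|^{-n}/8$. Since $y(x)$ is uniform, (5) shows that it contributes at least $-\frac18$ to $\tilde{\mathbb E}F$.

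*The remaining products.* Each is a nonnegative multiple of the density of a product distribution $\nu\times\omega$. The multipliers sum to at most $H$. Here $\nu$ satisfies (6), and $\omega$ has density at most $16\rho H|\Lambda|^{2n}\le2^D$.

Such a product contributes to $F$ the same multiple of the density $P$ of $y(x)$ under $\nu\times\omega$. The coordinates $I$ of $y(x)$ have a fixed value $z^*$. Therefore
$$P=P_0\sum_\chi\hat P(\chi)\,\chi,\qquad P_0=|\Lambda|^{|I|}\,\mathbf 1[z_I=z^*],\qquad \hat P(\chi)=\mathbb E_{\nu\times\omega}\,\chi(y(x)),$$
where $\chi$ ranges over the characters that do not depend on $I$.

Suppose $\chi=\prod_{i\in J}\chi_i$ with every $\chi_i$ nontrivial and $|J|=j\ge1$. For uniform $y$, the function $\Psi(y)=\mathbb E_{x\sim\nu}\chi(y(x))$ is a polynomial of degree $j$ in the independent uniform signs $\chi_i(y_i(a'))$. Its coefficients are the probabilities in (6), so $\|\Psi\|_2\le K^{-j/2}$. By Jensen's inequality and hypercontractivity,
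$$|\hat P(\chi)|\le(\mathbb E_\omega|\Psi|^D)^{1/D}\le2\|\Psi\|_D\le2(D/K)^{j/2}.$$
At most $(n|\Lambda|)^j$ characters depend on exactly $j$ coordinates. Their coefficients thus have total absolute value at most $2\vartheta^j$, where $\vartheta=(2|\Lambda|)^{-1/\eta}\le\frac13$.

If $j\le\eta n$, then $P_0\chi$ depends on at most $(1-3\eta)n$ coordinates, so $|\tilde{\mathbb E}(P_0\chi)|\le\tilde{\mathbb E}P_0$. If $j>\eta n$, then (5) bounds this quantity by $|\Lambda|^n$. Since $\tilde{\mathbb E}P_0\ge0$,
$$\tilde{\mathbb E}P\ \ge\ \Big(1-\sum_{j\ge1}2\vartheta^j\Big)\tilde{\mathbb E}P_0-3\vartheta^{\eta n}|\Lambda|^n\ \ge\ -3\cdot2^{-n}.$$
Altogether $\tilde{\mathbb E}F\ge-\frac18-3H2^{-n}\ge-\frac14$, a contradiction. ∎

### 3.4 The rank bound

**Theorem 1.** *For $\beta>1$ and $\delta>0$ there are constants $\zeta>0$, $r$ and $c_0$ with the following property. Let $n$ be large and divisible by $r$, and let $c_0\log n\le c\le3c_0\log n$. Then there is an indexed family $\mathcal T$ of $n^{O(1)}$ nonempty sets, each of size $O(\log n)$, for which the following matrix has nonnegative rank at least $b(\beta)^{(1-\delta)u}$.*

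- *The rows are the sets $G$ with at most $(\kappa+\zeta)c$ elements in each cell.*
- *The columns are the subfamilies $\mathcal A\subseteq\mathcal T$ with no hitting set of size at most $\beta(\kappa+2\zeta)u$.*
- *The entries are $|\{T\in\mathcal A:T\cap G=\emptyset\}|-1$.*

*Proof.* Put $\eta=\min\{1/8,\ \delta R/(12g)\}$. Apply Lemma 2 with $\delta/3$ and $\eta$. Then apply Lemma 3 with $\eta$ and the resulting $L$, identifying variables with blocks. The constant $c_0\ge\zeta^{-2}$ is chosen last.

For an equation $e$, let $\Gamma_e=\bigcup_{i\in e}\Gamma_\tau(i)$, and let $O_e$ be the union of the blocks in $\Gamma_e$. Then $|O_e|=O(c)$. The family $\mathcal T$ has a member $(e,T)$, representing the set $T$, for each equation $e$ and each nonempty $T\subseteq O_e$.

Given $y\in\mathcal Y$, call an assignment $x$ on $\Gamma_e$ *accepting* if it is regular and $(y_i(x_i))_{i\in e}$ solves $e$. Let $\mathcal A(y)$ consist of the pairs $(e,T)$ such that $T$ meets $G(x)$ for every accepting $x$ on $\Gamma_e$.

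*Each $\mathcal A(y)$ is a column.* Let $|S|\le\beta(\kappa+2\zeta)u$. Lemma 2(c) gives lists of symbols for at least $(1-\eta)n$ blocks. Map these lists into $\Lambda$ by the tables $y_i$. By Lemma 3(a), some equation $e$ on these blocks has no solution from the lists. Hence no accepting assignment on $\Gamma_e$ fits $S$.

The set $T=O_e\setminus S$ is nonempty, since $B_i\not\subseteq S$ for $i\in e$. It meets $G(x)$ for every accepting $x$. So $(e,T)\in\mathcal A(y)$, and $S$ misses $T$.

*Applying Lemma 4.* For regular $x\in\mathcal X$, let $A(x,y)$ be the entry in row $G(x)$ and column $\mathcal A(y)$. For other $x$, let $A(x,y)=0$. The nonnegative rank of $A$ is at most that of the matrix in the theorem.

Conditioned on $y(x)=z$, the assignment $x$ is uniform. Given $x$, the tables are independent, and $y_i$ is uniform subject to $y_i(x_i)=z_i$. Therefore
$$F(z)=\sum_eF_e(z)-\Pr[x\text{ is regular}],$$
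where $F_e(z)$ is the conditional expectation of
$$\mathbf 1[x\text{ is regular}]\cdot|\{T:(e,T)\in\mathcal A(y),\ T\cap G(x)=\emptyset\}|.$$
This quantity depends on $y$ only through the tables of the blocks in $e$. So $F_e$ depends only on $(z_i)_{i\in e}$.

Moreover, $F_e$ vanishes when these values solve $e$, because a regular $x$ is then accepting on $\Gamma_e$. By Lemma 3(b), $\tilde{\mathbb E}F_e=0$. By Lemma 2(b), $\tilde{\mathbb E}F\le-\frac12$.

Apply Lemma 4 with $H=|\mathcal T|$. For large $n$ we have $D\le n^2$, and so $|\Lambda|K\le n^{c_1}$ for a constant $c_1$ independent of $c_0$. Lemma 2(a) then gives
$$\log\mathrm{rk}_+A\ \ge\ (1-\delta/3)Ru-4\eta gu-c_1n\log n-O(\log n).$$
Since $n\log n\le u/c_0$, choosing $c_0\ge6c_1/(\delta R)$ makes this at least $(1-\delta)Ru$. ∎

## 4 The page placement problem

### 4.1 Covering the history patterns

With load blow-up, it is enough to guess a superset of the clients that each cache serves.

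**Theorem 2.** *For every $\beta\ge1$, a network with unit-length objects has a recurrence of size $b(\beta)^{M^2}(MN)^{O(M)}$ satisfying (1). For arbitrary lengths, a solution of cost at most $OPT$, with load blow-up $\beta$ and cache blow-up $\varepsilon l_{\max}$, can be found with $b(\beta)^{M^2}(MN/\varepsilon)^{O(M)}$ operations, where $0<\varepsilon\le1$.*

*Proof.* Define $\gamma$ as in Section 3, with $\gamma=1$ for $\beta=1$. For a load bound $k$, we construct a family of sets of at most $\beta k$ clients such that every set of at most $k$ clients lies in one of them.

If $\beta k\ge M$, one set suffices. Otherwise, a random set of size $\lfloor\beta k\rfloor$ contains a fixed $k$-set with probability
$$\binom{\lfloor\beta k\rfloor}{k}\Big/\binom Mk\ \ge\ M^{-O(1)}\,\gamma^{-k}\Big/\binom Mk\ \ge\ M^{-O(1)}(1+\gamma)^{-M}.$$
The first inequality is the usual entropy estimate for binomial coefficients, and the second is the binomial theorem. Greedy covering therefore finds such a family of size $M^{O(1)}b(\beta)^M$ in time $2^{O(M)}$.

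Try every way of choosing one set from the family of each client, and let each client serve only its chosen set. Each choice leaves a non-metric data placement instance, in which we drop the configurations that leave a request unserved. Solve it by the method of [2]. This takes $(2N)^{O(M)}$ operations for unit lengths, and $(2N/\varepsilon)^{O(M)}$ operations with cache blow-up $\varepsilon l_{\max}$ in general. Take the best result.

Every result has load blow-up at most $\beta$, and some choice permits an optimal solution. ∎

### 4.2 Objects that test the history

It remains to make one object express the condition "$i$ serves $j$ for some pair $(i,j)\in T$". The network must be the same for every $T$, and nearly all ordered pairs of clients must remain available.

Let $W\ge2$, $\ell=\lceil\log M\rceil$ and $\Omega=W(\ell+2)$. There are $m$ *main* clients with distinct $\ell$-bit names, and $i[t]$ denotes bit $t$ of client $i$. There are also *selectors* $\mathsf s_1,\dots,\mathsf s_W$, and *bit clients* $\mathsf b_{t,v}$ for $t\in[\ell]$ and $v\in\{0,1\}$.

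Two clients are at distance 1 if they are declared *near*, and at distance 2 otherwise. This is a metric. The following pairs are near:

- any two main clients;
- $\mathsf b_{t,v}$ and each main client $j$ with $j[t]=v$.

We add three kinds of *testers*:

1. for each $a<a'$, a tester near $\mathsf s_a$ and $\mathsf s_{a'}$;
2. for each $(a,t,v)$, a tester near $\mathsf s_a$ and $\mathsf b_{t,v}$;
3. for each $(a,t,v)$, a tester near $\mathsf s_a$ and all main clients $i$ with $i[t]=v$.

Each tester is also near its own private *switch* client. Finally, all selectors, bit clients and switches are near one another. In total, $M-m=O(W^2+W\ell)$.

All objects have length 1, all caches have capacity $N$, and every client has demand $\Omega$ for every object. We use installation costs $f_i^o=\Omega+\varphi_i^o$ with $\varphi_i^o\ge0$. The cost of object $o$ is then $M\Omega$ plus its *excess*. The excess is the sum of $\varphi_i^o$ over the holders of $o$, plus $\Omega$ for each client that obtains $o$ from distance 2.

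Let $T=\{(i_a,j_a):a\in[W]\}$ be a set of ordered pairs of distinct main clients, with repetitions allowed in the listing. The following testers are *active* for $T$:

- all testers of the first kind;
- the testers $(a,t,1-j_a[t])$ of the second kind;
- the testers $(a,t,i_a[t])$ of the third kind.

The object for $T$ can be *off* or *on*. When it is off, $\varphi=0$ at every client. When it is on, $\varphi$ is given by this table.

| client | selector | main or bit client | tester | switch of an active tester | other switch |
|---|---|---|---|---|---|
| $\varphi$ | $\ell+2$ | $1$ | $\Omega$ | $\Omega$ | $0$ |

**Lemma 5.** *(a) If the object is on, its excess is at least $\Omega-1$. The excess is at least $\Omega$ unless $i_a$ serves $j_a$ for some $a$.*

*(b) For every set $G$ of ordered pairs of main clients, the object can be placed and accessed so that main clients serve main clients only along pairs of $G$, and the following hold. The excess is $0$ if the object is off. If it is on, the excess is $\Omega-1$ when $G$ meets $T$, and $\Omega$ otherwise.*

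*Proof.* (a) Suppose the excess is less than $\Omega$. Then every access is from a near client. No tester holds a copy, and neither does the switch of an active tester. Some selector $\mathsf s_a$ has no copy, since all $W$ selectors together would cost $\Omega$.

The testers of the first kind force copies at all other selectors. The active testers of the second kind with index $a$ force copies at the $\ell$ clients $\mathsf b_{t,1-j_a[t]}$. Those of the third kind force a copy at some main client. These copies already contribute
$$(W-1)(\ell+2)+\ell+1=\Omega-1.$$
So no further main or bit client holds a copy.

The single main holder must serve the active testers $(a,t,i_a[t])$ of the third kind for every $t$. It is therefore $i_a$. Client $j_a$ is near none of the bit clients that hold a copy, so it is served by $i_a$.

(b) Suppose $(i_a,j_a)\in G$. Place copies at $i_a$, at the clients $\mathsf b_{t,1-j_a[t]}$, at all selectors except $\mathsf s_a$, and at the switches of inactive testers.

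Client $i_a$ serves $j_a$. Every other main client differs from $j_a$ in some bit, so it is near a bit client holding a copy. Every tester, selector, bit client and switch holds a copy or is near a holder. The excess is $\Omega-1$ when the object is on, and $0$ when it is off.

If $G$ misses $T$, use this placement with $a=1$, and give $j_1$ its own copy. ∎

**Theorem 3.** *Fix $\beta\ge1$ and $\delta>0$. For every sufficiently large $M$ there is a network with $M$ clients, $M^{O(1)}$ unit-length objects, unlimited caches, uniform demands and distances in $\{1,2\}$ on which every $\beta$-formulation has size at least $b(\beta)^{(1-\delta)M^2}$. The same bound holds for every recurrence satisfying (1). The exponent in $M^{O(1)}$ depends only on $\beta$ and $\delta$.*

*Proof.* Assume $\delta<1$, and first let $\beta>1$. Apply Theorem 1 with $\delta/2$, and put $c=\lceil2c_0\log M\rceil$. Choose $W=O(\log M)$ large enough to bound the set sizes in that theorem for all $n\le M^2$. In the network above we then have $M-m=O(\log^2M)$.

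For each main client $i$, form $\lfloor(m-1)/c\rfloor$ disjoint cells from the pairs $(i,j)$, where $j\ne i$ is a main client. Drop fewer than $r$ cells so that their number $n$ is divisible by $r$. Then $u=(1-o(1))M^2$ and $M\le n\le M^2$, so Theorem 1 applies. Create one object for each member of $\mathcal T$.

Let $u_i$ be the number of pairs $(i,j)$ in the universe. Give main client $i$ the load bound
$$k_i=\lfloor(\kappa+\zeta)u_i\rfloor+(M-m),$$
and give every other client the bound $M$.

For each row $G$ of the matrix in Theorem 1, Lemma 5(b) defines a solution $\pi_G$. It is feasible, because client $i$ serves at most $(\kappa+\zeta)u_i$ main clients and at most $M-m$ others.

For each column $\mathcal A$, let $f^{\mathcal A}$ turn on exactly the objects of $\mathcal A$, and put
$$\theta(f^{\mathcal A})=NM\Omega+|\mathcal A|(\Omega-1)+1.$$
Consider any solution with load blow-up $\beta$. Let $S$ be the set of pairs $(i,j)$ in the universe such that $i$ serves $j$. For large $M$,
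$$|S|\le\beta\big((\kappa+\zeta)u+M(M-m)\big)\le\beta(\kappa+2\zeta)u.$$
So $S$ misses a member of $\mathcal A$, and Lemma 5(a) gives $OPT_\beta(f^{\mathcal A})\ge\theta(f^{\mathcal A})$.

On the other hand, Lemma 5(b) gives
$$\mathrm{cost}_{f^{\mathcal A}}(\pi_G)-\theta(f^{\mathcal A})=|\{T\in\mathcal A:T\cap G=\emptyset\}|-1.$$
This is the matrix of Theorem 1. By Lemma 1, every $\beta$-formulation has size at least $b(\beta)^{(1-\delta/2)u}-MN-2$. For large $M$, this exceeds $b(\beta)^{(1-\delta)M^2}$ by more than any constant factor. Proposition 1 therefore gives the bound for recurrences as well.

Finally, a $1$-formulation is a $\beta'$-formulation for every $\beta'>1$, and $b(\beta')\to2$ as $\beta'\to1$. The case $\beta=1$ follows by applying the result with $\delta/2$ and with $\beta'$ close to 1. ∎

## 5 Concluding Remarks

For polynomially many objects, we have determined the size of the smallest recurrences and linear programs for page placement up to a factor $2^{o(M^2)}$, for every fixed load blow-up. In particular, a size bound $\Phi(M)N^{O(M)}$ of the kind obtained in [2] requires $\Phi(M)\ge2^{(1-o(1))M^2}$. No constant blow-up removes the quadratic exponent, although the base tends to 1 as the blow-up grows.

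Our cost gap is only inverse polynomial in $M$, so the argument does not cover algorithms that may exceed the optimum by a fixed factor $1+\varepsilon$. It also does not cover semidefinite programs, or algorithms that inspect the costs before choosing which subproblems to solve. Whether any of these can improve on the base $b(\beta)$ remains open.
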